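# HOW FAR RECOVERY CAN OUTRUN UNIQUENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner can name the right target before its data exclude every alternative. Let $U$ be the probability that the data determine the target and $R$ the optimal probability of recovering it. A recent analysis of planted $k$-SAT found $R=\sqrt U$ in the critical window. We determine which pairs $(U,R)$ are possible in an arbitrary noiseless learning problem. If each wrong candidate is likely to survive one observation and unlikely to survive the whole sample, then
$$U\le R\le \frac{1-U}{\ln(1/U)}+o(1).$$
The error is explicit, and nothing is assumed about symmetry or about the dependence between candidates. Every pair in this region occurs, already in planted $k$-SAT with arbitrarily slowly growing width. The bound follows from a stronger statement, that the number of surviving wrong candidates asymptotically dominates a Poisson variable of mean $\ln(1/U)$. We also show that bounded version spaces have a mixed-Poisson dimension, that random linear equations have the steepest possible uniqueness window, and that in symmetric problems uniqueness can cost a logarithmic factor more extra observations than in planted $k$-SAT, but no more.

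## 1 INTRODUCTION

Noiseless data leave a version space $\mathcal S$ of candidates that agree with every observation (Mitchell, 1982). Under a uniform prior, the data certify the target with probability $U=\mathbb P(|\mathcal S|=1)$, and the best guess is correct with probability $R=\mathbb E[1/|\mathcal S|]$. The definitions give only $U\le R\le(1+U)/2$. They leave open that a learner is right half of the time on data that are never conclusive.

Anonymous (2026) computed both probabilities for planted $k$-SAT with fixed $k$. In the critical window the version space is a subcube of Poisson dimension, so $R=\sqrt U+o(1)$. Uniqueness then needs about $(\ln2)/q_1$ more clauses than recovery, where $q_1$ is the probability that a clause excludes a given single flip. Both conclusions come from the subcube. We ask how far recovery can outrun uniqueness when the version space has no prescribed geometry.

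The answer is the logarithmic mean of $1$ and $U$,
$$\phi(U)=\frac{1-U}{\ln(1/U)},\qquad \phi(0)=0,\quad\phi(1)=1.$$
It lies between the geometric mean found in planted $k$-SAT and the arithmetic mean allowed by the definitions. Under the two conditions of Sec. 3, a learner that succeeds with probability $1/2$ must have conclusive data with probability at least $0.203-o(1)$, and the largest limiting value of $R-U$ is $0.298\ldots$

Poisson approximation cannot prove this, because the number of surviving candidates can be far from Poisson and its moments can diverge. The closest general inequalities bound point probabilities of monotone counts (Fox et al., 2021; Gladkov, 2023; Jain et al., 2025). We bound the entire distribution function in terms of $U$, at a fixed sample size. The proof draws too many observations and deletes them at random, refusing any deletion that would destroy uniqueness. Its starting point is the coding argument of Paturi et al. (1997), as used by Scheder & Tan (2013). App. A discusses these connections. We obtain three groups of results.

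- We prove Poisson domination for the version space and deduce $R\le\phi(U)+o(1)$, a list-recovery version, and the equality case. Planted $k$-SAT fills the resulting region.
- We identify what survives of the subcube law in general. The version space has a mixed-Poisson dimension, and the uniqueness curve obeys a sharp growth bound.
- We determine the worst-case number of observations separating uniqueness from recovery in symmetric problems, including its leading constant.

## 2 TWO CONSTRAINTS ON THE VERSION SPACE

A *noiseless problem* consists of a finite set $\Theta$ with $|\Theta|\ge2$ and laws $P_\theta$ on a countable space, such that for each $z$ the nonzero values of $P_\theta(z)$ are all equal. Examples include labelled examples from any finite concept class under any input distribution, the erasure family, and planted $k$-SAT under any scope law.

The target $\theta^*$ is uniform, and given $\theta^*$ the observations $Z_1,Z_2,\dots$ are i.i.d. from $P_{\theta^*}$. Every other candidate is a *rival*. An observation $z$ *eliminates* $\tau$ if $P_\tau(z)=0$. After $m\ge1$ observations the posterior is uniform on the set $\mathcal S_m$ of candidates not yet eliminated. Put
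$$Y_m=|\mathcal S_m|-1,\qquad U_m=\mathbb P(Y_m=0),\qquad R_m=\mathbb E\frac1{1+Y_m}.$$
Thus $R_m$ is the Bayes success, and it bounds the minimax success from above. Let $q(\theta,\tau)$ be the probability that one draw from $P_\theta$ eliminates $\tau$, and set
$$a=\min_{\tau\ne\theta}q(\theta,\tau),\qquad b=\max_{\tau\ne\theta}q(\theta,\tau).$$
We assume $a>0$. The distribution function of the Poisson law with mass $u$ at zero is
$$F_r(u)=u\sum_{i=0}^r\frac{\ln^i(1/u)}{i!},\qquad F_r(0)=0.$$

### 2.1 A Shifted Poisson Bound

The first constraint says that a small version space is unlikely unless uniqueness is likely a few observations later.

**Theorem 2.1 (Shifted Poisson bound).** *In every noiseless problem, for all integers $m\ge1$ and $r\ge0$,*
$$\mathbb E\Big[\Big(1+\frac1{ma}\Big)^{-Y_m}\mathbf 1\{Y_m\le r\}\Big]\le F_r(U_{m+r}).$$

App. C.2 gives the proof. To compare probabilities at the same sample size, we must also control the growth of $U_m$.

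### 2.2 The Steepest Uniqueness Window

**Theorem 2.2 (Growth of uniqueness).** *Suppose that $\beta=b+1/m<1$. Put $\rho=1-\beta$ and $\Pi(c)=\prod_{i\ge0}(1-c\rho^i)$, and let $c\in[0,1]$ be the solution of $\Pi(c)=U_m$. Then*
$$U_{m+r}\le\Pi(c\rho^r)\qquad\text{for every } r\ge0.$$

The proof is given in App. C.3. For uniformly random linear equations in $n$ unknowns over $\mathbb F_Q$, we have $b=1-1/Q$ and $U_{n+r}=\prod_{i=r+1}^{n+r}(1-Q^{-i})$. The theorem is therefore an equality in the limit $n\to\infty$, for every $r$ and every prime power $Q$. As $\beta\to0$ the extremal curve becomes the double exponential $\exp(-e^{-x})$.

## 3 A SHARP RECOVERY ENVELOPE

### 3.1 Poisson Domination

Our error term is
$$\delta=\frac8{ma}+6\min\Big\{b,\ a+\frac{\ln|\Theta|}m\Big\}.$$
Its first part is small when each rival is unlikely to survive the sample. Its second part is small when each rival is likely to survive one observation, and the minimum lets us ignore rivals that are too easily eliminated to matter. A sequence of problems and sample sizes is *regular* if $\delta\to0$.

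In planted $k$-SAT on $n$ variables, an observation is a scope of $k$ coordinates, drawn from an arbitrary law, and a forbidden pattern, uniform among the $2^k-1$ patterns that differ from the target. Here $a\le k/[n(2^k-1)]\le1/n$, so
$$\delta\le \frac{13}{ma}+\frac6n\tag{1}$$
for every width and scope law. As $n\to\infty$, regularity is exactly the uniform rarity condition of Anonymous (2026), that the largest survival probability of a single flip tends to zero.

**Theorem 3.1 (Poisson domination).** *In every noiseless problem and for every $m\ge1$,*
$$\sum_{r\ge0}\frac{\big[\mathbb P(Y_m\le r)-F_r(U_m)\big]_+}{(r+1)(r+2)}\le\delta.$$

**Corollary 3.2 (Recovery envelope).** *Let $N\sim\mathrm{Poisson}(\ln(1/U_m))$.*

*(a) $U_m\le R_m\le\phi(U_m)+\delta$.*

*(b) Any list of $\ell$ candidates computed from the data contains the target with probability at most $\mathbb E\min\{1,\ell/(1+N)\}+\ell\delta$.*

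*(c) Along a regular sequence with $U_m\to u>0$, we have $R_m\to\phi(u)$ if and only if $Y_m\Rightarrow\mathrm{Poisson}(\ln(1/u))$.*

Both statements are proved in App. C.4. Along a regular sequence, recovery therefore vanishes exactly when uniqueness does. The first two rows of Tab. 1 show that neither part of $\delta$ can be removed.

Table 1: Recovery against uniqueness in four problems.

| Problem | Limiting relation | Regular |
|---|---|---|
| Two candidates, target revealed with probability $1/m$ per observation | $R=(1+U)/2$, $U=1-e^{-1}$ | No, $ma=1$ |
| $n-1$ random equations on $\mathbb F_2^n$ | $U=0$, $R>0.28$ | No, $a=b=1/2$ |
| Uniform planted $k$-SAT, fixed $k$, in its window | $R=\sqrt U$ | Yes |
| Planted $k$-SAT with $k=n$, in its window | $R=\phi(U)$ | Yes |

In the second row the equations are independent with probability $\prod_{i=2}^n(1-2^{-i})>0.57$. In the last row each clause removes one uniform rival, which is the classical coupon collector.

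### 3.2 Residual Dimension

The Poisson variable in planted $k$-SAT is a dimension, and there is a counterpart that needs no coordinates. Continue sampling until the first time $T$ at which the target is determined. Scan $t=T,T-1,\dots,m+1$, discarding $Z_t$ whenever the remaining observations still determine the target. The *residual dimension* $D_m$ is the number of scanned observations that are kept.

We have $D_m\le Y_m$, and $D_m=0$ exactly when $Y_m=0$. For linear equations, $D_m$ is the dimension of the solution space. The same holds for a subcube whose free coordinates are subsequently fixed one at a time.

**Theorem 3.3 (Mixed-Poisson dimension).** *Along a regular sequence on which $Y_m$ is tight, every subsequential limit law of $D_m$ is $\mathrm{Poisson}(H)$ for some finite random variable $H\ge0$.*

App. C.5 contains the proof. The theorem exhibits two ways for recovery to fall below $\phi(U)$. The intensity $H$ can fluctuate, or $D_m$ dimensions can carry more than $D_m$ rivals. Fixed-width planted SAT is of the second kind, with $2^{D_m}-1$ rivals.

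## 4 EXTREMAL SEPARATIONS OF UNIQUENESS AND RECOVERY

### 4.1 The Attainable Region

No further relation holds between the two probabilities, even within satisfiability.

**Theorem 4.1 (Planted SAT fills the region).** *Fix any sequence of pairs $(k,n)$ with $k\to\infty$ and $n\ge3k$, and let $(u,v)\in[0,1]^2$. There are scope laws and sample sizes for which planted $k$-SAT is regular and $(U_m,R_m)\to(u,v)$ if and only if $u\le v\le\phi(u)$.*

The construction in App. C.6 combines a block holding a Poisson number of rivals with a block that is either determined or left with a diverging number of them.

### 4.2 The Largest Uniqueness Premium

For $s\in(0,1)$, let $m_U(s)$ and $m_R(s)$ be the first sample sizes at which $U_m\ge s$ and $R_m\ge s$. Call a problem *symmetric* if for every $m$ the conditional law of $Y_m$ is the same for all targets. Planted $k$-SAT is symmetric under every scope law.

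**Theorem 4.2 (Worst-case premium).** *Fix $s\in(0,1)$ and write $L=a\,m_R(s)$. Every symmetric noiseless problem satisfies*
$$m_U(s)-m_R(s)\le\frac{\ln(2+L)+C_s}{a},$$
*where $C_s$ depends only on $s$. There are symmetric problems, regular at $m=m_R(s)$, for which $m_U(s)-m_R(s)=(1+o(1))(\ln L)/a$.*

The proof is in App. C.7. Whenever $L\to\infty$, the two boundaries agree to first order. In units of $1/a$, the premium $\ln2$ of planted $k$-SAT can grow to $\ln L$, and this is the worst case.

## 5 CONCLUSION

In regular noiseless problems, the limiting pairs of uniqueness and recovery probabilities are exactly those with $U\le R\le(1-U)/\ln(1/U)$. The square-root law of planted $k$-SAT is one curve inside this region. Its Poisson dimension is an instance of a mixed-Poisson law that needs no geometry, and the upper boundary is reached precisely when the rivals themselves are Poisson. App. D records what remains open.

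## A RELATED WORK

**Satisfiability.** Anonymous (2026) supplies the two curves, their separation, and the uniform rarity condition, for fixed width and bounded coordinate weights. For unplanted formulas with $k-\log_2n\to\infty$, Coja-Oghlan & Frieze (2008) obtain a Poisson number of solutions at the threshold. Liu & Zhao (2026) show that this width condition is necessary and sufficient. By size biasing, the corresponding planted formulas lie on our upper boundary. These works compute the law in particular ensembles, whereas Cor. 3.2 shows that no regular problem does better.

**Poisson-type anti-concentration.** Fox et al. (2021) prove that a polynomial with nonnegative coefficients in independent Bernoulli$(p)$ variables takes any value other than its constant term with probability at most $1/e+o_{p\to0}(1)$. Jain et al. (2025) prove a $1/e$ bound for edge counts of random vertex subsets in hypergraphs of fixed uniformity. With a Poisson sample size, $Y$ is a polynomial with nonnegative coefficients in the indicators of unseen observations. The inequality of Gladkov (2023) then gives $\mathbb P(Y=1)^2\le2\,\mathbb P(Y=0)\,\mathbb P(Y\ge2)+o(1)$ for rare rivals.

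The term $r=1$ of Thm. 3.1 gives $\mathbb P(Y_m=1)\le U_m\ln(1/U_m)+6\delta$ and belongs to this line of work. The recovery envelope needs the sharp bound for every $r$. It also needs a fixed sample size, which is a real distinction, since $\mathbb P(Y_m=1)>0.57$ in the second row of Tab. 1.

**Coding arguments and covering.** Paturi et al. (1997) bound the number of isolated solutions of a CNF through a random order, forced variables, and Jensen's inequality. Scheder & Tan (2013) use this to relate density and average sensitivity sharply, including for monotone formulas. Inequality (4) and the Jensen step after it adapt their argument to i.i.d. samples. Counting essential observations by exchangeability is standard in backward analysis (Gärtner & Welzl, 2001). The additional ingredients here are the law of the refused deletions and its coupling to the survivors.

Concentration of covering times for general random sets is studied by Aldous (1991) and Falgas-Ravry et al. (2016). The latter also use a coupon collector with a rare draw that covers everything, which we retune for Thm. 4.2.

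## B NOTATION AND CONVENTIONS

We write $[j]=\{1,\dots,j\}$ and $w_r=1/[(r+1)(r+2)]$. A Poisson variable of infinite mean equals $\infty$. Since $\sum_{r\ge y}w_r=1/(1+y)$,
$$R_m=\sum_r w_r\,\mathbb P(Y_m\le r),\qquad \phi(u)=\sum_r w_rF_r(u).\tag{2}$$
The derivative $F_r'(u)=\ln^r(1/u)/r!$ is nonnegative and nonincreasing. Hence every $F_r$, and also $\phi$, is nondecreasing and concave on $[0,1]$.

The *data* are the target and the infinite sequence of observations. The first index that eliminates a rival $\tau$ is $T_\tau$, which is almost surely finite.

Apps. C.1 to C.3 hold in slightly greater generality. For each target we may retain any subset of its rivals, define $Y_m$ and $U_m$ from those alone, and let $a>0$ and $b$ be any lower and upper bounds on their elimination probabilities.

## C PROOFS

### C.1 The Pruning Process (Lemmas C.1 and C.2)

Fix a horizon $M$. A set $I\subseteq[M]$ is a *certificate* if the observations indexed by $I$ eliminate every rival. An index $t\in I$ is *essential* if $I\setminus\{t\}$ is not a certificate. It then stays essential in every subset of $I$ that contains it. Let $x(I)$ be the fraction of indices in $I$ that are essential.

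Start from $I=[M]$ and repeat the following step while $I$ is nonempty. Pick a uniform $t\in I$. If $t$ is essential, record a *rejection* and keep it. Otherwise delete it.

Let $I_i$ be the set at size $i$ and put $x_i=x(I_i)$, with $x_i=1$ if that size is never reached. For $j<M$, let $G_j$ count the rejections at sizes greater than $j$, and put $H_j=-\sum_{i=j+1}^M\ln(1-x_i)\in[0,\infty]$.

**Lemma C.1 (Law of the rejections).** *We have $\mathbb Ee^{-H_j}=U_j$. There is a variable $N_j\le G_j$ whose law given $H_j$ is $\mathrm{Poisson}(H_j)$, and $N_j=G_j$ whenever no size greater than $j$ sees two rejections. Consequently $\mathbb P(G_j\le r)\le F_r(U_j)$.*

*Proof.* Condition on the data and the sets $I_i$. If $H_j=\infty$, the process is stuck at a size greater than $j$, so $G_j=\infty$ and we put $N_j=\infty$. Otherwise the rejection counts at the sizes $i>j$ are the holding times of a Markov chain given its jumps. They are independent and geometric, with generating functions
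$$\frac{1-x_i}{1-x_iz}=\exp\sum_{\ell\ge1}\frac{x_i^\ell}{\ell}(z^\ell-1).$$
Each count can therefore be realized as a sum of $\mathrm{Poisson}(-\ln(1-x_i))$ many positive integers. The total number $N_j$ of summands has the stated properties.

In particular, $\mathbb Ee^{-H_j}=\mathbb P(G_j=0)$. Until its first rejection, the process samples without replacement. Supersets of certificates are certificates, so $G_j=0$ exactly when the uniform $j$-set left by $M-j$ such draws is a certificate. By exchangeability this has probability $U_j$. Finally, concavity gives
$$\mathbb P(G_j\le r)\le\mathbb P(N_j\le r)=\mathbb EF_r(e^{-H_j})\le F_r(U_j).\qquad\square$$

We now generate the picks in a convenient way. Draw in advance a uniform ordering of $[M]$, independent of the data. When $\ell$ indices have never been picked, take the next of them in this ordering with probability $\ell/|I|$. Otherwise make a *repeat*, which is a uniform choice among the previously rejected indices. Each pick is still uniform on $I$, and a repeat is always rejected.

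Renumber the first $M$ observations so that the first picks occur in the order $M,M-1,\dots,1$. This preserves the law of the data and leaves $G_j,H_j,N_j$ unchanged. For $m<M$, let $J_m$ be the set of $t>m$ rejected at their first pick. Repeats do not change $I$, so $J_m$ is a function of the renumbered data. Let $\mathcal B_m$ be the event that no repeat precedes the first pick of $m+1$, and put
$$\Gamma_m=\prod_{\tau:\,T_\tau>m}\frac{m+1}{T_\tau}\le1.$$

**Lemma C.2 (Rejections and survivors).** *On $\{Y_M=0\}$, every $t\in J_m$ equals some $T_\tau$, we have $D_m=|J_m|\le Y_m$, and $\mathbb P(\mathcal B_m\mid\text{data})\ge\Gamma_m$. Moreover,*
$$\mathbb E[\Gamma_m\mid\theta^*,Z_{1:m}]\ge\Big(1+\frac1{ma}\Big)^{-Y_m}\ge1-\frac{Y_m}{ma}.\tag{3}$$

*Proof.* Assume $Y_M=0$. At the first pick of $t$, the current set is a certificate containing $[t]$. If $t$ is essential, some rival $\tau$ is eliminated by $t$ and by no other index of that set, so $T_\tau=t$. This gives $|J_m|\le Y_m$. The first picks delete all indices beyond $T$ and then perform the scan defining $D_m$, so $D_m=|J_m|$.

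When $\ell$ is the next new index, the current set is $[\ell]\cup(J_m\cap(\ell,M])$. Using $1+d/\ell\le(1+1/\ell)^d$ for integers $d\ge0$,
$$\mathbb P(\mathcal B_m\mid\text{data})=\prod_{\ell=m+1}^M\frac{\ell}{\ell+|J_m\cap(\ell,M]|}\ge\prod_{t\in J_m}\prod_{\ell=m+1}^{t-1}\frac\ell{\ell+1}=\prod_{t\in J_m}\frac{m+1}t\ge\Gamma_m.$$

Given $\theta^*$ and $Z_{1:m}$, each survivor has $\mathbb ET_\tau\le m+1/a$. Hence $\mathbb E\ln(T_\tau/(m+1))\le\ln(1+1/(ma))$. Summing over survivors and using $\mathbb E\Gamma_m\ge\exp\mathbb E\ln\Gamma_m$ under the same conditioning proves (3). $\square$

### C.2 Proof of Theorem 2.1 (Shifted Poisson Bound)

*Proof.* Take $M>m+r$ and suppose that $Y_M=0$, $Y_m\le r$, and $\mathcal B_m$ holds. Just after the first pick of $m+1$, the set has size $m+|J_m|\le m+r$ and exactly $|J_m|\le r$ rejections have occurred. Thus $G_{m+r}\le r$. By the two lemmas,
$$\mathbb E\big[\Gamma_m\mathbf 1\{Y_m\le r,\ Y_M=0\}\big]\le\mathbb P(G_{m+r}\le r)\le F_r(U_{m+r}).$$
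Let $M\to\infty$ and apply (3). $\square$

### C.3 Proof of Theorem 2.2 (Growth of Uniqueness)

*Proof. One step.* Fix $j>m$ with $U_j>0$ and put $x=1-U_{j-1}/U_j$. We claim that $U_j\le\Pi(x\rho)$.

Consider the pruning process before renumbering. There are $\prod_{i=j+1}^Mi$ chains $[M]=I_M\supset\dots\supset I_j$ with $|I_i|=i$. Given the data, a chain that ends in a certificate is followed with probability $\prod_{i>j}[i(1-x(I_i))]^{-1}$. These probabilities sum to at most one. Taking expectations and using exchangeability,
$$\mathbb E\Big[\mathbf 1\{Y_j=0\}\prod_{i=j+1}^M\frac1{1-x([i])}\Big]\le1.\tag{4}$$
The product is a convex function of the fractions $x([i])$. With $\bar x_i=\mathbb E[x([i])\mid Y_j=0]$, Jensen's inequality gives $U_j\le\prod_{i=j+1}^M(1-\bar x_i)$.

Exchangeability gives $\bar x_j=\mathbb P(Y_{j-1}>0\mid Y_j=0)=x$. When $Y_j=0$, each essential index of $[j]$ is the only one in $[j]$ to eliminate some rival. That rival escapes the next $d$ observations with probability at least $(1-b)^d$, and the index is then essential in $[j+d]$. Therefore
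$$\bar x_{j+d}\ge x\,\frac j{j+d}\,(1-b)^d\ge x\Big(1-\frac1m\Big)^d(1-b)^d\ge x\rho^d.$$
Letting $M\to\infty$ proves the claim.

*Iteration.* The function $\Pi$ decreases continuously and strictly from $1$ to $0$ on $[0,1]$, and $\Pi(c')=(1-c')\Pi(c'\rho)$. Suppose $U_{j-1}\le\Pi(c')$. If $x\ge c'$, the claim gives $U_j\le\Pi(c'\rho)$. If $x<c'$, then
$$(1-x)U_j=U_{j-1}\le(1-c')\Pi(c'\rho)\le(1-x)\Pi(c'\rho),$$
with the same conclusion. The conclusion is trivial when $U_j=0$. Induction completes the proof. $\square$

### C.4 Proof of Theorem 3.1 (Poisson Domination) and Corollary 3.2

*Proof.* Write $\Sigma$ for the sum in the theorem. We first show, for any retained family of rivals, that
$$\Sigma\le\frac1{ma}+6\beta\le\frac7{ma}+6b.\tag{5}$$
This is trivial if $\beta\ge1$ or $U_m=1$. Otherwise take $c\in(0,1]$ from Thm. 2.2 and put $\mu=c/\beta$ and $\lambda=\ln(1/U_m)$. That theorem gives $U_{m+r}\le\exp(-\mu\rho^r)$ for all $r\ge0$, and in particular $\mu\le\lambda$. If $c<1$, then $\lambda\le\sum_i c\rho^i/(1-c)=\mu/(1-\beta\mu)$. Hence
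$$0\le1/\mu-1/\lambda\le\beta,\tag{6}$$
which also holds when $c=1$.

By Thm. 2.1, $\mathbb P(Y_m\le r)-F_r(U_m)$ is at most the sum of the three nonnegative terms
$$\frac{\mathbb E[Y_m\mathbf 1\{Y_m\le r\}]}{ma},\qquad F_r(e^{-\mu})-F_r(e^{-\lambda}),\qquad F_r(e^{-\mu\rho^r})-F_r(e^{-\mu}).$$
We sum each against $w_r$.

*First term.* The sum is $\mathbb E[Y_m/(1+Y_m)]/(ma)\le1/(ma)$.

*Second term.* The sum is $g(1/\mu)-g(1/\lambda)$, where $g(v)=v(1-e^{-1/v})$. Since $g'(v)=1-(1+1/v)e^{-1/v}\in[0,1]$, it is at most $\beta$ by (6).

*Third term.* Put $p_r(s)=e^{-s}s^r/r!$. The term equals $\int_{\mu\rho^r}^\mu p_r(s)\,ds$. Substitute $s=\mu(1-y)$ and use $1-\rho^r\le r\beta$. The sum is then at most
$$\mu\int_0^1\sum_{r\ge y/\beta}w_r\,p_r\big(\mu(1-y)\big)\,dy.$$
For $y\ge1/2$ the inner sum is at most $\beta^2/y^2$, so this range contributes at most $\mu\beta^2\le\beta$. For $y\le1/2$ we use $w_rp_r(s)=p_{r+2}(s)/s^2$ and $\mu/2\le s\le\mu$. The inner sum is at most $4\mu^{-2}\,\mathbb P(\mathrm{Poisson}(\mu)\ge y/\beta)$. The last probability has integral at most $\beta\mu$, so this range contributes at most $4\beta$. This proves (5).

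*Truncation.* Retain only the rivals with $q(\theta^*,\tau)\le b'=a+(\ln|\Theta|)/m$, and mark the resulting quantities with primes. Some discarded rival survives $m$ observations with probability at most
$$|\Theta|e^{-mb'}=e^{-ma}.\tag{7}$$
Thus $Y_m\ge Y_m'$ and $U_m\le U_m'\le U_m+e^{-ma}$. Since $\phi$ is concave and nondecreasing with $\phi(0)=0$,
$$\Sigma\le\Sigma'+\phi(U_m')-\phi(U_m)\le\Sigma'+\phi(e^{-ma})\le\frac8{ma}+6b'.$$
Together with (5) for the full family, this proves the theorem.

*The corollary.* Part (a) follows from (2). For (b), the best list succeeds with probability
$$\mathbb E\min\Big\{1,\frac{\ell}{1+Y_m}\Big\}=\ell\sum_{r\ge\ell-1}w_r\,\mathbb P(Y_m\le r),$$
and the same identity holds for $N$. For (c), the theorem and (2) give
$$\sum_rw_r\big|\mathbb P(Y_m\le r)-F_r(U_m)\big|\le2\delta+\phi(U_m)-R_m.$$
Hence $R_m\to\phi(u)$ forces Poisson convergence. The converse holds because $1/(1+y)$ is bounded. $\square$

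### C.5 Proof of Theorem 3.3 (Mixed-Poisson Dimension)

*Proof.* If no discarded rival survives the first $m$ observations, truncation changes neither $Y_m$ nor $D_m$. By (7) we may therefore assume $b\to0$. Choose horizons $M>m$ with $U_M\to1$, fix an integer $y\ge1$, and put $m'=m-y$. Consider the following events.

1. $Y_M=0$, $Y_{m'}\le y$, and no $T_\tau$ lies in $(m',m]$.
2. No two elimination times greater than $m'$ differ by exactly one.
3. $\mathcal B_{m'}$ holds.

On their intersection, the rejections up to the first pick of $m'+1$ are precisely the first picks of the indices in $J_m$. They occur at sizes greater than $m$. No two are consecutive, so no size sees two of them. At the end of this period the size is $m'+|J_m|\le m$. Lems. C.1 and C.2 give $N_m=G_m=|J_m|=D_m$.

To bound the failure probability, condition on the target and the first $m'$ observations and select $\min\{Y_{m'},y+1\}$ survivors. The probability that one of them is eliminated in $(m',m]$ is at most $(y+1)yb$. If none is, and if $Y_m\le y$ and $Y_M=0$, event 1 holds. For each ordered pair of survivors, $\mathbb P(T_{\tau'}=T_\tau+1)\le b$, since $T_\tau$ is a stopping time. On event 1, the failure of event 3 has probability at most $y/(m'a)$ by Lem. C.2. Altogether,
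$$\mathbb P(D_m\ne N_m)\le(1-U_M)+\mathbb P(Y_m>y)+3y^2b+\frac y{m'a}.$$
Passing to the limit and then letting $y\to\infty$ shows that $\mathbb P(D_m\ne N_m)\to0$.

Every subsequence has a further subsequence on which $H_m\Rightarrow H$ in $[0,\infty]$. Since $D_m\le Y_m$ is tight, $H$ is almost surely finite, and $D_m\Rightarrow\mathrm{Poisson}(H)$ along it. $\square$

### C.6 Proof of Theorem 4.1 (Planted SAT Fills the Region)

*Proof.* Necessity is Cor. 3.2(a). For sufficiency, a diagonal argument lets us assume $0<u<v<\phi(u)$. The ratio $\phi(e^{-\lambda})/e^{-\lambda}=(e^\lambda-1)/\lambda$ increases from $1$ to $\infty$, so it equals $v/u$ for some $\lambda\in(0,\ln(1/u))$. With $s=ue^\lambda\in(0,1)$,
$$(u,v)=s\cdot\big(e^{-\lambda},\phi(e^{-\lambda})\big).$$
Let $z$ be the standard normal $s$-quantile.

*The scope law.* By symmetry take the target to be $0$. Split $[n]$ into $A,B,C$ with $|A|=|B|=k$. Cover $C$ by at most $n$ of its $k$-subsets, and fix $C_0\subset C$ of size $k-1$. Draw scopes with probability proportional to the weights below, which are positive for large $k$.

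| Scope $S$ | Weight $t_S$ |
|---|---|
| each set in the cover of $C$ | $k+\ln n$ |
| $A$ | $k\ln2-\ln\lambda$ |
| $B$ | $\frac12(k+z\sqrt k)\ln2$ |
| $\{i\}\cup C_0$ for $i\in B$ | $\ln2$ |

Put $m_0=(2^k-1)\sum_St_S$ and $m=\lceil m_0\rceil$. A rival that flips $i$ has elimination probability at least $\sum_{S\ni i}t_S/m_0$. Hence $ma\ge\min\{k,t_A,t_B\}\to\infty$, and the sequence is regular by (1).

*A Poisson sample.* First draw $\mathrm{Poisson}(\gamma m_0)$ clauses, where $\gamma=1\pm k^{-2}$. Each nonzero pattern on $S$ is then forbidden independently with probability $1-e^{-\gamma t_S}$. With probability $1-O(2^ke^{-k}n^{1-\gamma})$ the covering scopes force $C$ to zero. To make this uniform in $n$, replace $k^{-2}$ in the definition of $\gamma$ by $\epsilon=k^{-1}(k+\ln n)^{-1}$. The failure probability is now $O((2/e)^k)$.

When $C$ is forced to zero, the version space is $\mathcal S_A\times\mathcal S_B\times\{0\}$. The two factors depend on disjoint sets of clauses, neither involving the covering scopes. For the first factor,
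$$|\mathcal S_A|-1\sim\mathrm{Bin}(2^k-1,e^{-\gamma t_A})\Rightarrow\mathrm{Poisson}(\lambda).$$

On a scope $\{i\}\cup C_0$, only the pattern that flips $i$ alone matters. These scopes leave $V\sim\mathrm{Bin}(k,2^{-\gamma})$ coordinates of $B$ free, and given $V$,
$$|\mathcal S_B|-1\sim\mathrm{Bin}\big(2^V-1,\ (1+o(1))2^{-(k+z\sqrt k)/2}\big).$$
By the central limit theorem, $V-(k+z\sqrt k)/2$ is below $-k^{1/4}$ with probability tending to $s$ and above $k^{1/4}$ with probability tending to $1-s$. In the first case $|\mathcal S_B|=1$ with high probability, and in the second it diverges in probability. Uniqueness and recovery therefore tend to $se^{-\lambda}=u$ and $s\phi(e^{-\lambda})=v$ for both values of $\gamma$.

*Fixed sample size.* We may choose the cover to contain at least $|C|/k\ge n/(3k)$ sets, as any cover does. Thus $m_0\ge(2^k-1)n/3$ and $\epsilon^2m_0\to\infty$. With high probability the two Poisson sample sizes lie on opposite sides of $m$. Both curves are nondecreasing in the sample size, so the limits hold at $m$. $\square$

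### C.7 Proof of Theorem 4.2 (Worst-Case Premium)

*Proof. Upper bound.* Put $m=m_R(s)$, $p=s/(2+L)$, and $m_1=m+\lceil a^{-1}\ln(1/p)\rceil$. A rival alive at time $m$ survives to time $m_1$ with probability at most $p$. For every integer $y\ge0$,
$$\frac1{1+y}\le(1-yp)_++p,$$
as one sees by considering whether $p\ge1/(1+y)$. A union bound therefore gives $U_{m_1}\ge R_m-p\ge s-p$.

We close the remaining gap in the manner of Bollobás & Thomason (1987). The generalized Hölder inequality (Finner, 1992) states that $\mathbb E\prod_{t=1}^{j+1}g_t\le\prod_t\|g_t\|_j$ for nonnegative functions of $j+1$ independent variables, when $g_t$ does not depend on the $t$-th variable. Fix the target and let $g_t$ indicate that $[j+1]\setminus\{t\}$ is not a certificate. By symmetry, $1-U_{j+1}\le(1-U_j)^{(j+1)/j}$. Since $p\le s/2$,
$$1-U_{m_1+d}\le(1-s+p)^{1+d/m_1}\le(1-s)\exp\Big(\frac p{1-s}-\frac{sd}{2m_1}\Big).$$
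This is at most $1-s$ for $d=\lceil2m_1/((1-s)(2+L))\rceil$. We have $am_1\le L+\ln((2+L)/s)+1$, so $ad=O_s(1)$. The upper bound follows.

*Lower bound.* Take $N+1$ candidates. Each observation reveals the target with probability $\varepsilon$ and otherwise names a uniform rival as wrong. This problem is noiseless and symmetric, with $a=b=\varepsilon+(1-\varepsilon)/N$. Let $X_m$ count the coupons missing after $m$ uniform draws from $N$, and put $r_m=\mathbb E[1/(1+X_m)]$. Then
$$1-U_m=(1-\varepsilon)^m\,\mathbb P(X_m>0),\qquad1-R_m=(1-\varepsilon)^m(1-r_m).$$

Fix $\eta\in(0,1/2)$, write $\ell=\ln N$, and set
$$m_-=\lceil N(\ell-(1-\eta)\ln\ell)\rceil,\qquad m_+=\lceil N(\ell-\eta\ln\ell)\rceil.$$
Then $\mathbb EX_{m_-}\sim\ell^{1-\eta}$ and $\mathbb EX_{m_+}\sim\ell^\eta$. The indicators of missing coupons are negatively associated (Joag-Dev & Proschan, 1983), so $\operatorname{Var}X_m\le\mathbb EX_m$ and $\mathbb P(X_m=0)\le e^{-\mathbb EX_m}$. Chebyshev's inequality gives $r_{m_-}\to0$, and Jensen's gives $r_{m_-}\ge(1-o(1))\ell^{\eta-1}$.

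Choose $\varepsilon$ so that $R_{m_-}=s$. Then $\varepsilon=O_s(1/(N\ell))$, $a\sim1/N$, $m_R(s)=m_-$, and $L\sim\ell$, so the sequence is regular. For large $N$,
$$\frac{1-U_{m_+}}{1-s}=\frac{(1-\varepsilon)^{m_+-m_-}\,\mathbb P(X_{m_+}>0)}{1-r_{m_-}}\ge\frac{1-O_s(\ln\ell/\ell)}{1-(1-o(1))\ell^{\eta-1}}>1.$$
Hence $m_U(s)>m_+$, and the premium is at least $(1-2\eta-o(1))(\ln L)/a$. Letting $\eta\to0$ slowly finishes the proof. $\square$

## D DISCUSSION AND LIMITATIONS

**Interpretation.** A version space with few rivals is a few observations short of a certificate. When each rival rarely survives, those observations arrive after a small fraction of additional sampling, and exchangeability makes them almost as likely to have arrived in time. Near misses therefore cannot be common unless uniqueness is common too.

**Limitations.** The results require a uniform prior and flat likelihoods. The envelope is sharp, but we do not claim that the rate $\delta$ is optimal. Thm. 4.1 uses growing width and non-uniform scopes. The example attaining the premium in Thm. 4.2 is not a satisfiability model.

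**Future work.** Thms. 2.1 and 2.2 remain valid when elimination probabilities do not vanish, but we have not found the exact recovery envelope in that regime. Linear equations are extremal for the growth of uniqueness, and it is natural to ask whether equations over $\mathbb F_2$ are also extremal for recovery when $b\le1/2$ and $ma\to\infty$.
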